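# WHEN LOCAL SOLVABILITY CAN BE OMITTED FROM QUASIDIFFERENTIABLE DUALITY

Claude

*Autonomous unpublished manuscript*

The strict duality theorem of Tran Quoc Chien requires a cone constraint to be locally solvable, in addition to a surjectivity condition on its directional derivative. For programs with continuous data in Banach spaces, we characterize the cones for which local solvability can be omitted on every decision space, and the decision spaces on which it can be omitted for every cone. Each remaining cone and each remaining space occurs in a concave program with a duality gap. The good decision spaces are those in which every closed generating cone has an interior point. No infinite-dimensional Hilbert or $L^p$ space is of this kind, but we construct an infinite-dimensional space that is.

## 0. INTRODUCTION

In [1] a quasidifferentiable dual is attached to a vector program with a constraint $h(x)\in T$, where $h$ maps a subset of a Banach space $X$ into a space $Z$. Strict duality at an optimal solution $a$ ([1], Theorem 3.6 and Corollary 3.8) is derived from Glover's multiplier rule [2]. Two qualifications are imposed on $h$, even when it is concave. One is a surjectivity condition on the directional derivative at $a$. The other, local solvability, demands solutions of the nonlinear constraint and is much harder to verify. We ask when the first suffices.

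The known answers use additional information: continuous differentiability [3], [4], finitely many constraints [5], or conditions on a whole neighbourhood of $a$ [6], [7]. For concave $h$ the Robinson–Ursescu theorem [8], [9] applies if $0\in\operatorname{int}(h(X)-T)$, but this is again a condition on $h$ rather than on its derivative at $a$.

We assume that all spaces are Banach spaces and that the data are continuous. Section 2 contains the tools. In Section 3 we prove that local solvability can be omitted for a cone $T$, whatever $X$ is, if and only if there is no chain $T\subset T_1\subset T_2\subset\cdots$ of closed convex cones different from $Z$ with dense union and $T-T_1=Z$. In Section 4 we prove that it can be omitted on a space $X$, whatever $T$ is, if and only if every closed generating cone in $X$ has an interior point. In Section 5 an infinite-dimensional space with this property is constructed by the method of Gowers and Maurey [10].

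The positive results cover the pseudoconcave Lagrangians of [1] and also dispense with the arc-wise differentiability assumed there. All counterexamples are concave.

## 1. NOTATION AND PRELIMINARIES

**1.1.** $X,Y,Z,W$ are real Banach spaces, $X'$ is the dual of $X$, and $B$ is the closed unit ball of the space at hand. Cones are convex and contain $0$, but need not be pointed. A cone $T\subset Z$ is *generating* if $T-T=Z$. We put
$$T^*=\{\tau\in Z'\mid \tau\ge0\text{ on }T\},\qquad |\tau|_T=\sup\{\tau(t)\mid t\in T\cap B\}.$$
Note that $|\tau|_T\le|\tau+\sigma|_T\le\|\tau+\sigma\|$ for $\tau,\sigma\in T^*$. The letters $c_n$ always denote nonnegative numbers, finitely many of which are nonzero.

**1.2.** Let $X_0\subset X$ be open and convex and let $T\subset Z$ be a closed cone. A map $h:X_0\to Z$ is *quasidifferentiable* at $a$ if the weak limit
$$h'(a,d)=\lim_{\lambda\downarrow0}\,(h(a+\lambda d)-h(a))/\lambda$$
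exists for all $d$, and for each $\tau\in T^*$ there is a nonempty weak* compact convex set $\partial(\tau h)(a)\subset X'$ with
$$\tau h'(a,d)=\min\{v(d)\mid v\in\partial(\tau h)(a)\}.$$
This is continuous $T^*$-quasidifferentiability in the terminology of [1].

The map $h$ is *concave* if $\tau h$ is concave for all $\tau\in T^*$. A continuous concave map is quasidifferentiable wherever its directional derivatives exist. A real function $k$ is *pseudoconcave* if it is directionally differentiable and $k(y)>k(x)$ implies $k'(x,y-x)>0$.

**1.3.** Let $W_+\ne W$ and $Y_+$ be closed cones with nonempty interior in $W$ and $Y$. Consider the program
$$f(x)\to\sup,\qquad g(x)\in Y_+,\quad h(x)\in T,\quad x\in X_0.\tag{P}$$
As in [1], let $W_0\subset W$ and $\varphi:X_0\times W_0\to W$ satisfy
$$f(x)-w\in\operatorname{int}W_+\iff\varphi(x,w)\in\operatorname{int}W_+,\qquad f(x)=w\iff\varphi(x,w)=0.$$
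A *Lagrangian* is a function $k=\mu\varphi(\cdot,w)+\eta g+\tau h$ with $w\in W_0$, $\mu\in W_+^*\setminus\{0\}$, $\eta\in Y_+^*$, $\tau\in T^*$. The dual program, in these variables and $x\in X_0$, is
$$w\to\inf,\qquad k(x)\le0,\quad 0\in\partial(\mu\varphi)(x,w)+\partial(\eta g)(x)+\partial(\tau h)(x).\tag{D}$$
A feasible solution of either program is *optimal* if no feasible solution improves its value by an element of $\operatorname{int}W_+$.

**1.4.** A program (P) with an optimal solution $a$, where $f(a)\in W_0$, is called *admissible* if

- $\varphi(\cdot,w)$, $g$ and $h$ are continuous and quasidifferentiable on $X_0$ with respect to their cones;
- all Lagrangians are pseudoconcave;
- some feasible $x_0$ has $g(x_0)\in\operatorname{int}Y_+$;
- the following condition holds:

$$h'(a,X)+\mathbb R_+h(a)-T=Z.\tag{1.4.1}$$

Condition (1.4.1) is printed in [1] with $+T$. We use the sign that corresponds to $h(x)\in T$ in Robinson's condition [3]. Our counterexamples have $h(a)=0$ and a linear derivative at $a$, so they satisfy both versions.

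At a feasible solution of (D) we have $k'(x,\cdot)\le0$. In an admissible program, pseudoconcavity then gives
$$k\le0\quad\text{on }X_0,\tag{1.4.2}$$
and hence $f(y)-w\notin\operatorname{int}W_+$ for every feasible $y$. This is the weak duality of [1].

**1.5.** A continuous map $h:X_0\to Z$ with $h(a)\in T$ is called

- *regular* at $a$ if $\tau h$ is quasiconcave for all $\tau\in T^*$, $h$ is quasidifferentiable at $a$, and (1.4.1) holds;
- *open* at $a$ if $0\in\operatorname{int}(h(U)-T)$ for every neighbourhood $U\subset X_0$ of $a$;
- *locally solvable* at $a$ if $h(a)+h'(a,d)\in T$ implies that $h(x)\in T$ has solutions $x=a+\lambda d+o(\lambda)$ as $\lambda\downarrow0$.

We study three properties of a pair $(X,T)$.

**(O)** Every map that is regular at a point is open there.

**(L)** Every concave map that is regular at a point is locally solvable there.

**(SD)** For every admissible program, (D) has an optimal solution with $x=a$ and $w=f(a)$.

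Thus (SD) is strict duality without local solvability.

**1.6. Proposition** (cf. [11], [12]). *Let $F$ be a continuous map of a convex set $K\subset X$ into $Z$, and let $\tau F$ be quasiconcave for all $\tau\in T^*$. Then*

*(i) $F(x)\in[F(x_1),F(x_2)]+T$ whenever $x\in[x_1,x_2]\subset K$;*

*(ii) $F(K)-T$ is convex, and it is closed if $K$ is compact.*

*Proof.* If (i) failed, separation would give $\tau\in T^*$ with $\tau F(x)<\min_i\tau F(x_i)$.

For (ii), let $K$ be compact and $z\notin F(K)-T$. Then
$$\max_{x\in K}\ \min_{\tau\in T^*\cap B}\tau(F(x)-z)=-\min_{x\in K}\operatorname{dist}(F(x)-z,T)<0.$$
By Sion's minimax theorem [13], a single $\tau\in T^*$ satisfies $\max_K\tau F<\tau(z)$. So $F(K)-T$ is an intersection of closed half-spaces. For general $K$ apply this to segments. ∎

**1.7.** A bounded sequence $(v_n)$ in a Banach space is called *normal* if there is $C$ such that
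$$\max_n c_n+\Big\|\sum\pm c_nv_n\Big\|\le C\Big\|\sum c_nv_n\Big\|$$
for all $(c_n)$ and all signs. If $(v_n)$ is normal and $\|v_n-\tilde v_n\|\to0$, then $(\tilde v_n)$ has a normal subsequence. Indeed, once $\sum\|v_n-\tilde v_n\|\le1/(2C)$, each of the sums above changes by at most $\frac12\|\sum c_nv_n\|$.

For unit vectors $\tau_n\in T^*$, let $\Sigma_N$ be the set of all sums $\sum_{n\ge N}c_n\tau_n$. We call $(\tau_n)$ *escaping* if, for some $C$,
$$\|\sigma\|\le C|\sigma|_T\qquad\text{for all }\sigma\in\Sigma_1,\tag{1.7.1}$$
and
$$\lim_{N\to\infty}\sup\{|\sigma(z)|\mid\sigma\in\Sigma_N\cap B\}=0\qquad\text{for all }z\in Z.\tag{1.7.2}$$

**1.8. Proposition.** *(i) Let $T\subset T_1$ be closed cones with $T-T_1=Z$. Then $\|\tau\|\le C|\tau|_T$ on $T_1^*$ for some $C$, and every sequence of unit vectors in $T_1^*$ is normal.*

*Suppose now that $Z$ is separable or reflexive.*

*(ii) If $T$ is closed and generating and has empty interior, then $T^*$ contains a weak\* null sequence of unit vectors.*

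*(iii) Every weak\* null sequence in $Z'$ with norms bounded away from zero has a subsequence $(\tau_n)$ for which $\{z\mid\sum|\tau_n(z)|<\infty\}$ is dense.*

*Proof.* (i) If $z=t-t_1$ with $t\in T$, $t_1\in T_1$, then $\tau(z)\le\|t\|\,|\tau|_T$ on $T_1^*$. The uniform boundedness principle gives the estimate. By monotonicity of $|\cdot|_T$, every subsum of $\sum c_n\tau_n$ then has norm at most $C\|\sum c_n\tau_n\|$. This gives normality.

(ii) Given $z_1,\dots,z_k$, choose $u\in T$ with $u\pm z_i\in T$ for all $i$. As $u\notin\operatorname{int}T$, for each $\varepsilon>0$ there is a unit $\tau\in T^*$ with $\tau(u)<\varepsilon$, and then $|\tau(z_i)|<\varepsilon$. So $0$ lies in the weak* closure of the unit vectors of $T^*$. Metrizability of the dual ball, or the Eberlein–Šmulian theorem, yields a sequence.

(iii) In the separable case use a diagonal argument. In the reflexive case choose a basic subsequence. Consider the set of all $z$ with $\tau_n(z)=0$ for large $n$. A functional vanishing on this set lies in the closed span of every tail of $(\tau_n)$, so it is zero. Hence the set is dense. ∎

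## 2. OPEN CONSTRAINTS AND DUALITY

In the proofs of this section we take $a=0$ and write $b=h(0)$, $P=h'(0,\cdot)$.

**2.1. Lemma.** *Let $h$ be regular at $0$. Suppose that for every small $r>0$ there is $\delta(r)\in(0,1]$ such that $\sup_{rB}\tau h\ge\delta(r)\|\tau\|$ for all $\tau\in T^*$. Then $h$ is open at $0$. This remains true if regularity is weakened to continuity of $h$, $h(0)\in T$, and quasiconcavity of all $\tau h$.*

*Proof.* By 1.6 and separation, the closure of $h(rB)-T$ contains $\delta(r)B$. Let $\|z\|\le\delta(r)/2$. We can choose successively $x_n\in(r/n)B$ and $z_n\in h(x_n)-T$ with
$$\Big\|z-\sum_{i\le n}2^{-i}z_i\Big\|\le2^{-n-1}\delta\big(r/(n+1)\big).$$
The closed convex hull $K$ of $\{0,x_1,x_2,\dots\}$ is a compact subset of $rB$. By 1.6 the set $h(K)-T$ is closed and convex. It contains $0$ and all $z_n$, hence also $z$. ∎

**2.2. Theorem (Strict Duality).** *Property (O) implies (L) and (SD).*

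*Proof.* (L) Let $h$ be concave and regular at $0$, let $\delta B\subset h(rB)-T$, and let $b+P(d)\in T$. Put $p_\lambda=(h(\lambda d)-b)/\lambda$. On the weak* compact set $T^*\cap B$ the functions $\tau\mapsto\max(0,-\tau(b+p_\lambda))$ decrease to $0$ as $\lambda\downarrow0$. By Dini's theorem $\operatorname{dist}(b+p_\lambda,T)\to0$. Since $h(\lambda d)=(1-\lambda)b+\lambda(b+p_\lambda)$, the number
$$\varepsilon=\operatorname{dist}(h(\lambda d),T)+\lambda^2$$
is $o(\lambda)$. Choose $z\in\varepsilon B$ with $h(\lambda d)+z\in T$, and $x\in rB$ with $h(x)\in\delta z/\varepsilon+T$. By concavity the point $(\delta\lambda d+\varepsilon x)/(\delta+\varepsilon)=\lambda d+o(\lambda)$ solves the constraint.

(SD) A continuous pseudoconcave function $k$ is quasiconcave. Otherwise, on some segment parametrized by $[0,1]$, we would have $k(s)<c=\min(k(0),k(1))$. Let $s_0$ be the last point before $s$ with $k\ge c$. The right derivative of $k$ is positive on $(s_0,s]$, which contradicts $k(s)<k(s_0)$.

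Take an admissible program and put
$$F=(\varphi(\cdot,f(0)),g,h),\qquad Q=W_+\times Y_+\times T.$$
All functions $\lambda F$, $\lambda\in Q^*$, are quasiconcave, since those with $\mu=0$ are pointwise limits of Lagrangians. Thus $h$ is regular, hence open, at $0$, and $M=F(X_0)-Q$ is convex.

Fix $e\in\operatorname{int}(W_+\times Y_+)$. By continuity of $F$ and openness of $h$, the point $((0,g(0))-e,\,0)$ is interior to $M$. Optimality of $0$ gives $(\varepsilon e,0)\notin M$ for all $\varepsilon>0$, so $0\notin\operatorname{int}M$. Separation yields a nonzero $(\mu,\eta,\tau)\in Q^*$ with
$$k=\mu\varphi(\cdot,f(0))+\eta g+\tau h\le0\quad\text{on }X_0.$$
If $\mu=0$, evaluation at $x_0$ gives $\eta=0$, and then openness gives $\tau=0$. Hence $\mu\ne0$.

As $k(0)\ge0$, the point $0$ maximizes $k$, so $k'(0,\cdot)\le0$. The sum of the three sets in (D) is convex and weak* compact, and therefore contains $0$. We have found a feasible solution of (D) with $x=0$, $w=f(0)$. It is optimal by weak duality. ∎

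**2.3. Lemma.** *If $h$ is regular but not open at $a$, then $T^*$ contains an escaping sequence and $X'$ contains a weak\* null normal sequence.*

*Proof.* (a) For $\tau\in T^*$ put $p(\tau)=\tau(b)+\sup_B\tau P$. If $z=P(d)+\lambda b-t$ as in (1.4.1), then $\tau(z)\le(\|d\|+\lambda)p(\tau)$. By the uniform boundedness principle,
$$\|\tau\|\le C_1\big(\tau(b)+\sup\nolimits_B\tau P\big)\qquad(\tau\in T^*).\tag{2.3.1}$$

(b) By 2.1 there are $r>0$ and unit vectors $\tau_n\in T^*$ with $\varepsilon(\tau_n)\to0$, where
$$\varepsilon(\tau)=\sup\nolimits_{rB}\tau h\ge\tau(b)\ge0.$$
After decreasing $r$ we may assume that $h$ is bounded on $rB$.

Every bounded sequence $\sigma_n\in T^*$ with $\varepsilon(\sigma_n)\to0$ is weak* null. Indeed, a weak* cluster point $\sigma$ satisfies $\sigma h\le0$ on $rB$. Hence $\sigma(b)=0$ and $\sigma P\le0$, and (2.3.1) gives $\sigma=0$. In particular $(\tau_n)$ is weak* null.

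(c) Put $u(d)=h(d)-b$ and $G=\{d\mid\|d\|<r,\ u(d)\notin-T\}$. This set is open. It is nonempty, since otherwise $\tau_nP\le0$ and (2.3.1) gives $1\le C_1\varepsilon(\tau_n)$.

Let $d\in G$. By 1.6(i), for each integer $i\ge1$ there is $\theta_i\ge0$ with $iu(d/i)\in\theta_iu(d)+T$. The vectors $iu(d/i)$ converge weakly, so they are bounded. Applying a $\tau\in T^*$ with $\tau u(d)>0$, we see that the $\theta_i$ are bounded too. Hence $G$ is the union of the relatively closed sets
$$G_m=\{d\in G\mid\|iu(d/i)\|\le m\ \text{ and }\ iu(d/i)\in[0,m]u(d)+T\ \text{ for all }i\}.$$
By Baire's theorem some $G_m$ contains a ball $d_0+\delta B$. Passing to the weak limit, we obtain on this ball
$$\|P(d)\|\le m,\qquad P(d)=\theta(d)u(d)+t(d),$$
where $0\le\theta(d)\le m$ and the vectors $t(d)\in T$ are uniformly bounded.

For $\tau\in T^*$ the function $\tau P$ is superadditive, so $\delta\,\tau P(x)\le\tau P(d_0+\delta x)-\tau P(d_0)$. Together with (2.3.1) this gives
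$$\|\tau\|\le C_2\big(\varepsilon(\tau)+|\tau P(d_0)|+|\tau|_T\big)\qquad(\tau\in T^*).\tag{2.3.2}$$

(d) Choose $v_n\in\partial(\tau_nh)(0)$. Since $v_n(x)\ge\tau_nP(x)\to0$ for every $x$, the sequence $(v_n)$ is weak* null. By (2.3.2) we may pass to a subsequence such that, for some $\gamma>0$,
$$|\tau_n|_T\ge\gamma,\qquad\sum_n\big(\varepsilon(\tau_n)+|\tau_nP(d_0)|+|v_n(d_0)|\big)\le\frac{\gamma}{2C_1}.\tag{2.3.3}$$
For $\sigma=\sum c_n\tau_n$ we then have $\max c_n\le|\sigma|_T/\gamma$. Substitution into (2.3.2) proves (1.7.1). If $\sigma\in\Sigma_N\cap B$, then $\varepsilon(\sigma)\le\gamma^{-1}\sum_{n\ge N}\varepsilon(\tau_n)$, so (1.7.2) follows from (b). Thus $(\tau_n)$ is escaping.

(e) Let $\sigma=\sum c_n\tau_n$ and $v=\sum c_nv_n$. We have $\sigma P\le v$, and $C_1\sigma(b)\le\|\sigma\|/2$ by (2.3.3). Hence (2.3.1) gives
$$\gamma\max c_n\le\|\sigma\|\le2C_1\|v\|.$$
Let $\sigma_A,v_A$ be the subsums over a set $A$ of indices. On $d_0+\delta B$ we have $v_A\ge\sigma_AP\ge-m\|\sigma_A\|$, so
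$$\delta\|v_A\|\le m\|\sigma_A\|+|v_A(d_0)|.$$
Here $\|\sigma_A\|\le C|\sigma_A|_T\le C\|\sigma\|$ and $|v_A(d_0)|\le\|\sigma\|/(2C_1)$. So $\|v_A\|$ is at most a fixed multiple of $\|v\|$, and $(v_n)$ is normal. ∎

**2.4. Lemma (Duality Gap).** *Let $h_0:X_1\to Z$ be continuous, concave and directionally differentiable on a Banach space $X_1$, with $h_0(0)=0$. Let $h_0'(0,\cdot)$ be a bounded linear operator $A$ with $A(X_1)-T=Z$. Suppose that some $e\in T$ satisfies*
$$se\notin h_0(X_1)-T\qquad\text{for all }s>0.\tag{2.4.1}$$
*Then on $X_1\times\mathbb R^2$ there is an admissible concave program with $W=\mathbb R$, primal value $0$ and dual value $1$, whose constraint is not locally solvable. In particular (O), (L) and (SD) all fail for $(X_1\times\mathbb R^2,T)$.*

*Proof.* We use the square of the function in Duffin's classical example of a duality gap,
$$\psi(y)=\Big(\sqrt{y_1^2+y_2^2}-y_2\Big)^2.$$
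It is convex and differentiable, and $\nabla\psi(0)=0$. Put
$$f=y_1,\qquad\varphi=f-w,\qquad g=1-y_1,\qquad h(x,y)=h_0(x)-\psi(y)e,$$
with $W_0=\mathbb R$ and $W_+=Y_+=\mathbb R_+$. By (2.4.1) every feasible point has $\psi(y)=0$, hence $y_1=0$. So the origin is optimal and the program is admissible. The direction $d=(0,(1,0))$ has $h'(0,d)=0$ and violates local solvability.

For a feasible solution of (D), evaluate (1.4.2) at $x=0$, $y=(1,y_2)$ and let $y_2\to\infty$. This gives $w\ge1$. The value $w=1$ is attained with $\mu=\eta=1$, $\tau=0$. ∎

**2.5. Remark.** The simplest instance of 2.4 is $X_1=Z=L^2(0,1)$ with its positive cone, $h_0(x)=\min(x,1)$ and $e(s)=s^{-1/4}$.

No instance is Fréchet differentiable at $0$. Indeed, if a regular map satisfies $h(x)=b+P(x)+o(\|x\|)$, then it is open by (2.3.1) and 2.1. The use of weak* null sequences to separate Gâteaux from Fréchet differentiability of convex functions is due to Borwein and Fabian [14].

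## 3. THE CONSTRAINT CONES

**3.1.** A *chain* over a closed cone $T\subset Z$ is a sequence of closed cones
$$T\subset T_1\subset T_2\subset\cdots,\qquad T_n\ne Z,$$
such that $\bigcup T_n$ is dense and $T-T_1=Z$. The definition is modelled on the chains of subspaces by which Saxon and Wilansky [15] describe separable quotients.

**3.2. Lemma.** *Let $(\tau_n)$ be escaping with constant $C$, and let $z\in B$. Then there are integers $1=N_0<N_1<\cdots$ and vectors $t_k\in T$ such that*
$$\|t_k\|\le4C2^{-k},\qquad\tau_n(t_k)>|\tau_n(z)|\quad\text{for }N_k\le n<N_{k+1}.$$
*Moreover, a closed cone $T$ has a chain if and only if $T^*$ contains an escaping sequence.*

*Proof.* By (1.7.2) choose $N_k$ so that $|\sigma(z)|\le2^{-k}\|\sigma\|$ on $\Sigma_{N_k}$. Let $I=[N_k,N_{k+1})$ and consider the open convex set
$$\{(\tau_n(t))_{n\in I}\mid t\in T,\ \|t\|\le2C2^{-k}\}-\operatorname{int}\mathbb R^I_+.$$
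If it did not contain $(\tau_n(z))_{n\in I}$, separation would give $\sigma=\sum_{n\in I}c_n\tau_n$, with not all $c_n$ zero, such that
$$\sigma(z)\ge2C2^{-k}|\sigma|_T\ge2\cdot2^{-k}\|\sigma\|.$$
This is impossible, because $\|\sigma\|\ge\max c_n|\tau_n|_T>0$. The same holds for $-z$. Adding the two vectors so obtained gives $t_k$.

Given an escaping sequence, put $T_N=\{z\mid\tau_n(z)\ge0\text{ for all }n\ge N\}$. For $z$ and $t_k$ as above, $\sum_{k\ge l}t_k-z\in T_{N_l}$. Taking $l=0$ gives $T-T_1=Z$, and letting $l\to\infty$ shows that $\bigcup T_N$ is dense.

Conversely, given a chain, choose unit vectors $\tau_n\in T_n^*$. Then $\Sigma_N\subset T_N^*$, and (1.7.1) follows from 1.8(i). For $\sigma\in T_N^*\cap B$ we have $|\sigma(z)|\le\max_\pm\operatorname{dist}(\pm z,T_N)$, which gives (1.7.2). ∎

**3.3. Theorem (Characterization of Cones).** *For a closed cone $T$ in a Banach space $Z$ the following are equivalent:*

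*(i) (O) holds for every Banach space $X$;*

*(ii) (L) holds for every Banach space $X$;*

*(iii) (SD) holds for every Banach space $X$;*

*(iv) there is no chain over $T$.*

*If there is a chain, a concave admissible program with a duality gap exists on a space $\ell^1(\Gamma)\times\mathbb R^2$. The set $\Gamma$ may be taken countable if $Z$ is separable.*

*Proof.* By 2.3 and 3.2, (iv) implies (i). By 2.2, (i) implies (ii) and (iii). It remains to construct the data of 2.4 from an escaping sequence $(\tau_n)$.

Let $\Gamma$ be a dense subset of the unit ball of $Z$. The operator $Ax=\sum_{z\in\Gamma}x_zz$ maps $X_1=\ell^1(\Gamma)$ onto $Z$.

For each $k\ge0$, the image of $T\cap4C2^{-k}B$ under $t\mapsto(\tau_n(t))_n\in\mathbb R^{\mathbb N}$ is separable. Choose elements $t_{k1},t_{k2},\dots$ of $T\cap4C2^{-k}B$ whose images are dense in it. Each $t_k$ in 3.2 is subject to finitely many strict inequalities, so it may be replaced by some $t_{k,j(k,z)}$. Consequently
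$$|\tau_n(z)|\le\sum_k\tau_n(t_{k,j(k,z)})\qquad(z\in\Gamma,\ n\ge1).\tag{3.3.1}$$
Let $p_{kj}(x)$ be the sum of $|x_z|$ over all $z$ with $j(k,z)=j$. Then $\sum_jp_{kj}(x)=\|x\|$ for each $k$. Define
$$h_0(x)=Ax-\sum_{k,j}\max\big(0,\ p_{kj}(x)-2^{-j}\big)\,t_{kj}.$$

This map is Lipschitz and concave. In a direction $d$, the difference quotients of the $(k,j)$ term converge and are bounded by $p_{kj}(d)\|t_{kj}\|$, which is summable. Hence $h_0$ is directionally differentiable everywhere, term by term. Each term vanishes near $0$, so $h_0'(0,\cdot)=A$.

Put $u=\sum_{k,j}2^{-j}t_{kj}$. By (3.3.1),
$$\tau_nh_0(x)\le\sum_{k,j}\min\big(p_{kj}(x),2^{-j}\big)\,\tau_n(t_{kj})\le\tau_n(u)\qquad\text{for all }x,n.$$
Since $(\tau_n)$ is weak* null, there are $n_i$ with $\tau_{n_i}(u)\le4^{-i}$. By (1.7.1) there are $u_i\in T\cap B$ with $\tau_{n_i}(u_i)\ge1/(2C)$. Put $e=\sum2^{-i}u_i$. If $s\ge0$ and $se\in h_0(X_1)-T$, then $s2^{-i}/(2C)\le4^{-i}$ for all $i$, so $s=0$. This is (2.4.1). ∎

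**3.4. Corollary.** *(i) The conditions of 3.3 hold if $|\tau_n|_T\to0$ for every weak\* null sequence in $T^*$. This is the case if $T$ has an interior point relative to its closed span, or if $T\cap B$ is compact.*

*(ii) If $Z$ is separable or reflexive and $T$ is generating, the conditions of 3.3 hold if and only if $\operatorname{int}T\ne\emptyset$.*

*Proof.* (i) An escaping sequence is weak* null and has $|\tau_n|_T\ge1/C$. If $u$ is a relative interior point, then $|\tau|_T\le\mathrm{const}\cdot\tau(u)$ on $T^*$. On a compact set, weak* null sequences converge uniformly.

(ii) Let $\operatorname{int}T=\emptyset$. Take a sequence from 1.8(ii) and thin it as in 1.8(iii). By 1.8(i) it satisfies (1.7.1), and
$$|\sigma(z)|\le C\|\sigma\|\sum_{n\ge N}|\tau_n(z)|\qquad(\sigma\in\Sigma_N).$$
So (1.7.2) holds for a dense set of $z$, hence for all $z$. The converse is contained in (i). ∎

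**3.5. Example.** Neither part of 3.4 can replace the chain condition.

**3.5.1.** Let $Z$ be the space of bounded, countably supported functions on an uncountable set, with the supremum norm. Its positive cone $T$ is generating and has empty interior. Any sequence $t_n\in T\cap B$ is dominated by a single indicator function $u\in Z$, so $\tau_n(t_n)\le\tau_n(u)\to0$ for weak* null $\tau_n\in T^*$. By 3.4(i), (SD) holds for every $X$. Thus the restriction on $Z$ in 3.4(ii) cannot be dropped.

**3.5.2.** For $1<p,q<\infty$ let
$$Z=\mathbb R\times\ell^q,\qquad T=\{(s,z)\mid z\ge0,\ \|z\|_p\le s\}.$$
*Then (SD) holds for every $X$ if and only if $p<q$.*

For $p\ge q$ the cone is generating with empty interior, and 3.4(ii) applies. Let $p<q$ and suppose that $(\tau_n)$ is escaping. After passing to a subsequence, $\tau_n$ is within $2^{-n}$ of $(0,\zeta_n)$, where the $\zeta_n$ are disjointly supported unit vectors of $(\ell^q)'$. For $\sigma=\tau_1+\dots+\tau_N$ we get
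$$\|\sigma\|\ge N^{1-1/q}-1,\qquad|\sigma|_T\le N^{1-1/p}+1,$$
contrary to (1.7.1).

For $p<q$ the coordinate functionals violate the hypothesis of 3.4(i). In particular the cone is not sequentially normally compact at $0$, which is the usual assumption in nonsmooth multiplier rules [16].

## 4. THE DECISION SPACES

**4.1.** A *sequence lattice* will mean a Banach space $E$ of real sequences in which the unit vectors form a 1-unconditional basis. Its cone of nonnegative sequences is $E_+$.

We use two known facts.

- If $X$ is not reflexive and every weak* null sequence in $X'$ is weakly null, then $X$ contains an isomorphic copy of $\ell^1$ ([17]; see also [18]).
- Every Banach space containing $\ell^1$ has a quotient isomorphic to $\ell^2$ ([19], Chapter 4).

**4.2. Lemma.** *Suppose that $X$ is not reflexive or that $X'$ contains a weak\* null normal sequence. Then there are a sequence lattice $E$ and a bounded linear operator $S:X\to E$ with $S(X)-E_+=E$.*

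*Proof.* Let $X$ be nonreflexive. If all weak* null sequences in $X'$ are weakly null, 4.1 gives a surjection onto $E=\ell^2$. Otherwise there are a weak* null sequence $(v_n)$ and $\Phi\in X''$ with $\Phi(v_n)\ge1$. Define $S:X\to c_0$ by $Sx=(v_n(x))$. Every nonnegative $\tau\in\ell^1$ satisfies $\|\tau S\|\ge\|\tau\|_1/\|\Phi\|$. By 2.1, $S$ is open at $0$ with respect to the positive cone of $c_0$, which gives the assertion.

Let now $X$ be reflexive and let $(v_n)$ be weak* null and normal, thinned as in 1.8(iii). For a real sequence $y$ put
$$\|y\|=\sup\Big\{\sum c_n|y_n|\ \Big|\ \Big\|\sum c_nv_n\Big\|\le1\Big\}.$$
The sequences of finite norm form a Banach space. The closure $E$ of the finitely supported sequences in it is a sequence lattice.

By normality $E$ contains $\ell^1$, and $Sx=(v_n(x))$ satisfies $\|Sx\|\le C\|x\|$. Since $Sx\in\ell^1$ for a dense set of $x$, the operator $S$ maps $X$ into $E$.

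Let $y\in E$, $\|y\|<1$. For each $N$ there is $x\in B$ with $v_n(x)\ge y_n$ for all $n\le N$. Otherwise separation in $\mathbb R^N$ would give $\sum c_ny_n\ge\|\sum c_nv_n\|>0$. By weak compactness of $B$, some $x\in B$ has $Sx\ge y$. ∎

**4.3. Theorem (Characterization of Spaces).** *For a Banach space $X$ the following are equivalent:*

*(i) (O) holds for every closed cone in every Banach space;*

*(ii) (L) holds for every such cone;*

*(iii) (SD) holds for every such cone;*

*(iv) every closed generating cone in $X$ has an interior point.*

*If they hold, $X$ is reflexive. If they fail, there is a concave admissible program on $X$ with a duality gap, in which $T$ is the positive cone of a sequence lattice.*

*Proof.* Suppose that $X$ is reflexive and $X'$ contains no weak* null normal sequence. Then (i) holds by 2.3, (ii) and (iii) hold by 2.2, and (iv) holds by 1.8(i) and (ii). So it suffices to show that all four conditions fail under the hypothesis of 4.2.

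First let $E$ be any sequence lattice and let $u\in E$ have positive coordinates. Adding up a sequence of tails of $u$ with summable norms, we obtain $e\in E_+$ with
$$e_n/u_n\to\infty.\tag{4.3.1}$$

Take $S$ from 4.2 and put $K=S^{-1}(E_+)$. For each $x$ there is $\bar x$ with $S\bar x\ge|Sx|$, so $x=\bar x-(\bar x-x)\in K-K$. Thus $K$ is a closed generating cone. If $x_0$ were interior to $K$, every element of $S(X)$, and hence of $E$, would be dominated by a multiple of $u=Sx_0$. Then $u$ would have positive coordinates, and (4.3.1) would give a contradiction. So (iv) fails.

Next write $X=X_1\oplus\mathbb R^2$. The subspace $X_1$ also satisfies the hypothesis of 4.2. This is clear for nonreflexivity. A weak* null normal sequence tends to zero in norm on the second summand, so by 1.7 its restrictions to $X_1$ have a normal subsequence.

Take $S:X_1\to E$ from 4.2, take $u,e$ as in (4.3.1), and put
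$$h_0(x)=\min(Sx,u)\quad\text{coordinatewise}.$$
This map is Lipschitz and concave with respect to $E_+$. Its difference quotients in a direction $d$ converge coordinatewise and are dominated by $|Sd|$, so they converge in $E$. At $0$ their limit is $Sd$. Finally, $se\in h_0(X_1)-E_+$ implies $se\le u$, which is impossible for $s>0$. Lemma 2.4 completes the proof. ∎

**4.4. Corollary.** *A concave admissible program with a duality gap exists on every nonreflexive Banach space and on every Banach space whose dual contains an unconditional basic sequence. In particular, one exists on every infinite-dimensional Hilbert space, $L^p$ space and $C(K)$ space.*

*Proof.* In a reflexive space a normalized unconditional basic sequence is weakly null and normal. So the hypothesis of 4.2 holds in all these cases, and the proof of 4.3 applies. ∎

## 5. AN INFINITE-DIMENSIONAL SPACE WITHOUT DUALITY GAPS

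Corollary 4.4 suggests that the conditions of 4.3 force $X$ to be finite-dimensional. They do not.

**5.1. Theorem.** *There is an infinite-dimensional separable Banach space $X$ in which every closed generating cone has an interior point. Consequently every admissible program on $X$ satisfies strict duality.*

The construction follows Gowers and Maurey [10], who built on Schlumprecht [20] and on the coding of Maurey and Rosenthal [21]. We use the form with two sequences of parameters, as in [22]. The theorem of [10] concerns subspaces, whereas we need a statement about cones, so we give a full proof in which all vectors are built with nonnegative coefficients. In this section $f$ and $g$ denote functionals.

**5.2. The space.** Put $n_0=2$ and, for $j\ge1$,
$$m_j=2^{2^j},\qquad d_j=2^{j+1},\qquad n_j=m_j^2\,n_{j-1}^{d_j}.$$
Thus $m_{j+1}=m_j^2=2^{d_j}$.

Let $c_{00}$ be the space of finitely supported sequences, paired with itself in the usual way. We write $x<y$ if the support of $x$ precedes that of $y$, and call such vectors *successive*. The *range* of $x$ is the least interval of integers containing its support, and $Jx$ is the restriction of $x$ to an interval $J$.

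Consider the countable set of strings $(j;J_1,f_1,\dots,J_i,f_i)$, where $i\ge0$, $j$ is odd, the $J_s$ are nonempty finite intervals and the $f_s\in c_{00}$ are rational. Fix an injection $\kappa$ of this set into the even positive integers such that $m_\kappa\ge n_j^2$ and, if $i\ge1$, $m_\kappa\ge\max J_i$.

Let $\mathcal N$ be the least subset of $c_{00}$ that contains $0$ and the signed unit vectors and is closed under the following operations. Their results are said to have *type* $j$.

- For even $j$, form $m_j^{-1}(f_1+\dots+f_d)$, where $d\le n_j$ and $f_1<\dots<f_d$ belong to $\mathcal N$.
- For odd $j$, form $\pm m_j^{-1}J(f_1+\dots+f_{n_j})$, where $J$ is an interval, the $f_i\in\mathcal N$ are supported in intervals $J_1<\dots<J_{n_j}$, and $f_i$ has type $\kappa(j;J_1,f_1,\dots,J_{i-1},f_{i-1})$.

An element may have several types. By induction, changes of sign and restrictions to intervals preserve both $\mathcal N$ and the types. An element of type $j$ is $m_j^{-1}$ times a sum of at most $n_j$ successive elements of $\mathcal N$, and its coordinates are at most $1/m_j$ in modulus.

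Let $V$ be the completion of $c_{00}$ under $\|x\|=\sup_{f\in\mathcal N}f(x)$. The unit vectors form a basis of $V$, and restrictions to intervals have norm at most one. For even $j$,
$$\|x_1+\dots+x_d\|\ge m_j^{-1}\sum\|x_i\|\qquad(x_1<\dots<x_d,\ d\le n_j).\tag{5.2.1}$$
As $n_j/m_j\to\infty$, the basis is boundedly complete. Hence $V=X'$, where $X$ is the closed span of the coefficient functionals.

**5.3.** Call $x\in c_{00}$ *$q$-flat* if $\|x\|\le1$ and $|f(x)|\le1/m_l$ for all $f$ of type $l<q$. Call nonzero vectors $x_1<\dots<x_n$ *rapid* if there are $q_i$ such that $x_i$ is $q_i$-flat and $m_{q_i}\ge\max\operatorname{supp}x_{i-1}$ for $i\ge2$.

For a rapid sequence, a functional $f$ of type $l$ and any set $I$ of indices,
$$\sum_{i\in I}|f(x_i)|\le2+|I|/m_l.\tag{5.3.1}$$
To see this, let $i_0$ be the last index with $q_{i_0}\le l$, or $i_0=0$ if there is none. Each later term is at most $1/m_l$. The term $i_0$ is at most $1$. The earlier terms add up to at most $m_l^{-1}\max\operatorname{supp}x_{i_0-1}\le1$.

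**5.4. Lemma.** *Let $x_1<\dots<x_{n_j}$ be rapid and let $\beta\ge0$. Suppose that $|g(\sum_{i\in I}x_i)|\le2+\beta|I|$ for all $g$ of type $j$ and all intervals $I$ of indices. Then every $f\in\mathcal N$ satisfies*
$$\Big|f\Big(\sum x_i\Big)\Big|\le4n_j/m_j^2+\theta\beta n_j$$
*with $\theta=1$. If $f$ has type $l<j$, this holds with $\theta=1/m_l$.*

*Proof.* Starting from $f$, perform $d_j$ rounds of substitution. In each round replace every term having a type less than $j$ by a representation of such a type, using the given type $l$ in the first round. We obtain
$$f=\sum_{s=1}^N\theta_sf_s,\qquad f_1<\dots<f_N,\qquad N\le n_{j-1}^{d_j}=n_j/m_j^2,\qquad0<\theta_s\le\theta.$$
For each $s$, either $\theta_s\le2^{-d_j}=m_j^{-2}$, or $f_s$ is a signed unit vector, or $f_s$ has a type at least $j$.

At most $N$ of the $x_i$ have a range meeting the ranges of several $f_s$. Each of them contributes at most $1$ to $|f(\sum x_i)|$.

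The indices $i$ for which the range of $x_i$ meets only the range of $f_s$ form an interval $I_s$, and these intervals are disjoint. In every case
$$\theta_s\Big|f_s\Big(\sum_{i\in I_s}x_i\Big)\Big|\le2+(m_j^{-2}+\theta\beta)|I_s|.$$
For type $j$ this is the hypothesis, for larger types it is (5.3.1), and in the other two cases it follows from $\|x_i\|\le1$. Summation gives the bound $3N+n_j/m_j^2+\theta\beta n_j$. ∎

**5.5. Lemma.** *Let $y_1<y_2<\cdots$ be nonzero, let $K$ be the set of all sums $\sum c_ny_n$, and let $j$ be even. Then there are $z\in K$, supported arbitrarily far out, and $f$ of type $j$, supported in the range of $z$, such that*
$$\|z\|\le1,\qquad f(z)=\tfrac1{25},\qquad|g(z)|\le\frac1{\min(m_l,m_j)}\quad\text{for all }g\text{ of type }l\ne j.$$

*Proof.* Every tail of $(y_n)$ satisfies the same hypothesis, so all vectors below may be chosen arbitrarily far out.

For every $k\ge2$ there are $u_1<\dots<u_k$ in $K\cap B$ with $\|\sum u_i\|\ge k/2$. Otherwise, by induction on $s$, every sum of $k^s$ successive unit vectors of $K$ has norm at most $(k/2)^s$. Take an even $r$ with $n_{r-1}\ge k$ and put $s=d_r$. Then $k^s\le n_r$, and (5.2.1) gives $1/m_r\le2^{-d_r}=m_r^{-2}$, a contradiction.

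Given $q$, take $k=n_q$ and $x=(2k)^{-1}\sum u_i$. Let $g=m_l^{-1}(g_1+\dots+g_d)$ have type $l<q$. At most $k+d\le2k$ pairs $(g_s,u_i)$ have intersecting ranges, so $|g(x)|\le1/m_l$. Thus $x$ is $q$-flat and $\|x\|\ge1/4$.

We can therefore choose a rapid sequence $x_1<\dots<x_{n_j}$ in $K$ with $\|x_i\|\ge1/4$. Choose $f_i\in\mathcal N$, supported in the range of $x_i$, with $f_i(x_i)\ge1/5$. Put
$$f=m_j^{-1}\sum f_i,\qquad z=\frac{m_j}{5n_j}\sum x_i.$$
Then $f(z)\ge1/25$. By (5.3.1), Lemma 5.4 applies with $\beta=1/m_j$ and gives $|g(z)|\le(4/m_j+\theta)/5$. Hence $\|z\|\le1$, and $|g(z)|\le1/m_l$ for types $l<j$. For $l>j$, (5.3.1) gives
$$|g(z)|\le\frac{m_j}{5n_j}\Big(2+\frac{n_j}{m_j^2}\Big)\le\frac1{m_j}.$$
Finally, scale $z$ down so that $f(z)=1/25$. ∎

**5.6. Lemma.** *No sequence $y_1<y_2<\cdots$ of nonzero vectors is normal in $V$.*

*Proof.* Fix an odd $j$. For $i=1,\dots,n_j$ in turn, put $q_i=\kappa(j;J_1,f_1,\dots,J_{i-1},f_{i-1})$ and apply 5.5 with $q_i$ in place of $j$. We obtain $z_i\in K$ with range $J_i>J_{i-1}$ and a functional $f_i$ of type $q_i$, whose sign we choose so that $f_i(z_i)=(-1)^i/25$. The sequence $(z_i)$ is rapid, and $m_j^{-1}\sum f_i\in\mathcal N$. Hence
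$$\Big\|\sum(-1)^iz_i\Big\|\ge\frac{n_j}{25m_j}.\tag{5.6.1}$$

Let $g=\pm m_j^{-1}J\sum_s\tilde f_s$ be any functional of type $j$, formed with intervals $\tilde J_s$ and prescribed types $\tilde q_s$. Let $I$ be an interval of indices. Let $t\ge0$ be the largest integer such that $(\tilde J_s,\tilde f_s)=(J_s,f_s)$ for all $s\le t$. Since $\kappa$ is injective, $\tilde q_s=q_i$ holds exactly when $s=i\le t+1$. Split $\sum_s\sum_{i\in I}(J\tilde f_s)(z_i)$ into three parts.

- Each term with $\tilde q_s\ne q_i$ has modulus at most $n_j^{-2}$, by 5.5 and the choice of $\kappa$. These terms contribute at most $1$.
- The term $s=i=t+1$ contributes at most $1$.
- The terms $s=i\le t$ with $J_i\subset J$ form an alternating sum over an interval, of modulus at most $1/25$. At most two further terms with $s=i\le t$ are nonzero, and they contribute at most $2$.

Thus $|g(\sum_{i\in I}z_i)|\le5/m_j\le2$. Lemma 5.4 with $\beta=0$ gives $\|\sum z_i\|\le4n_j/m_j^2$. Together with (5.6.1),
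$$\Big\|\sum(-1)^iz_i\Big\|\ge\frac{m_j}{100}\Big\|\sum z_i\Big\|.$$
The $z_i$ are nonnegative combinations of disjoint sets of the $y_n$, and $j$ is an arbitrary odd integer. So $(y_n)$ is not normal. ∎

**5.7. Proof of Theorem 5.1.** The space $X$ of 5.2 is separable and infinite-dimensional. Suppose that it contains a closed generating cone with empty interior. By 1.8(i) and (ii), $V=X'$ contains a weak* null normal sequence. Its coordinates tend to zero, so there are a subsequence $(v_n)$ and vectors $y_1<y_2<\cdots$ with $\|v_n-y_n\|\to0$. By 1.7 a subsequence of $(y_n)$ is normal, contrary to 5.6. The last assertion of the theorem follows from 4.3. ∎
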